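# Choosing Among Private Analyses with Vanishing Waste

Claude

*Autonomous unpublished manuscript*

## Abstract

A data scientist has $k$ analyses in mind, each costing a privacy loss budget $\rho$. Each analysis obtains query answers with Gaussian noise and then processes them, for instance by fitting a model. Which one will do best depends on the confidential data. The common mechanism of Xiao, Wang, Zhang and Kifer makes such a choice at no cost, but only from information that the competing mechanisms share. General methods for selecting among private algorithms have no such restriction, but they multiply the privacy cost.

We show that an arbitrarily small fraction of the budget is enough, whatever the queries and the postprocessing. For any loss of sensitivity 1 and any fixed $\eta>0$, a $(1+\eta)\rho$-zCDP mechanism matches the median loss of the best analysis up to an additive regret of $O(\log^2 k/\sqrt\rho)$. The bound does not depend on the number of queries, the data domain, or the range of the loss. The square is necessary, even for linear queries.

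If the analyses make $T$ adaptive rounds of queries, the optimal regret is $\Theta((\log k)^{2^T}/\sqrt\rho)$ for fixed $T$ and $\eta$. We determine how it falls as the budget rises from $2\rho$ to order $\rho\log k$, and we show that it must grow as $\eta\to0$. For one-round analyses with Laplace noise, we obtain regret $O(\log k/\epsilon)$ under $(1+\eta)\epsilon$-differential privacy.

## 1 Introduction

Suppose an analyst must publish synthetic demographic data for a region. She could measure noisy one-way marginals, or any of many collections of two-way marginals, and then fit a graphical model to the answers [1]. She knows how to judge the finished product: she takes its largest error on the tables she cares about, a number that one person can change by at most 1. She does not know which of her $k$ recipes will give the best product in this region.

The usual workflow sets aside some budget for the exponential mechanism [2] and spends the rest on the winner. This requires a low-sensitivity score for each *recipe*, and she only has one for each *product*. Postprocessing can make the typical error of a recipe jump when a single record is added.

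Xiao et al. [3] asked whether such a choice has to waste any budget. For linear Gaussian mechanisms, they showed that the information common to the alternatives can be obtained first, and the chosen mechanism completed afterwards, at no extra cost. This helps when the common information determines the right choice. Here it may amount to no more than the population total.

The general alternative is to run the recipes a random number of times and keep the best product [4, 5]. Under pure differential privacy this at least doubles $\epsilon$. For Gaussian mechanisms it adds a term of order $\sqrt{\rho\log k}$ to the Rényi privacy parameters.

In this paper we show that the waste can be made as small a fraction of the budget as desired, and we determine what this costs in accuracy. For one-round analyses the workflow is as follows.

1. Spend a little budget to pick a recipe that has *some* chance, possibly a tiny one, of matching the best recipe.
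2. Answer its queries once, with slightly less noise than the recipe calls for.
3. Add the missing noise many times independently, and postprocess each copy. This step does not touch the data.
4. Spend a little budget to pick one of the resulting products.

A reverse hypercontractive inequality shows that the small amount of noise resampled in Step 3 is enough to realize the chance from Step 1, in any dimension.

Our contributions are as follows.

- We give a mechanism that chooses among arbitrary Gaussian analyses with total budget $(1+\eta)\rho$, for any $\eta>0$. It needs no shared information and no stability of the postprocessing.
- We prove matching upper and lower bounds on the regret. Choosing among $k$ fixed outputs costs order $\log k$, and each round of Gaussian queries squares this quantity. The lower bound holds for every mechanism, with linear queries and maximum error as the loss.
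- We show that the regret must grow polynomially in $1/\eta$. The exact zero waste of [3] therefore does not extend to general losses at comparable regret.
- We extend the one-round upper bound to Laplace noise, reducing the privacy factor from 2 to $1+\eta$.

These results concern what is possible in principle. The constants are large, and we do not claim that the algorithms are computationally efficient.

Section 2 gives background. Section 3 defines the problem and states the main theorem, and Section 4 discusses related work. The algorithms are in Section 5, the lower bounds in Section 6, and conclusions in Section 7. All proofs are in the appendices.

## 2 Notation and Background

A **dataset** is a vector $x\in\mathbb Z_{\ge0}^N$ of counts of $N$ record types. Datasets are **neighboring**, written $x\sim x'$, if $\|x-x'\|_1=1$. A **loss** assigns a real number $\ell(\theta,x)$ to each output $\theta$ and dataset $x$. We always assume that it has sensitivity 1, meaning $|\ell(\theta,x)-\ell(\theta,x')|\le1$ for $x\sim x'$. For sensitivity $\Delta$, all regrets are multiplied by $\Delta$. All maps are assumed measurable. Table 1 summarizes the notation.

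**Table 1: Notation**

| Symbol | Meaning |
|---|---|
| $A_1,\dots,A_k$ | Candidate analyses |
| $T$ | Number of rounds in each analysis |
| $\rho$, $\mu$ | Budget of each analysis, and $\mu=\sqrt{2\rho}$ |
| $\eta$, $K$ | Waste, and $K=1+\eta$; the total budget is $K\rho$ |
| $\Phi$ | Standard normal distribution function |
| $Q_A(x,z)$ | The $\Phi(-z)$-quantile of the loss of $A$ on $x$ |

### 2.1 Differential Privacy

A mechanism $\mathcal M$ is $\epsilon$-DP if $P(\mathcal M(x)\in E)\le e^\epsilon P(\mathcal M(x')\in E)$ for all events $E$ and all $x\sim x'$.

**Definition 2.1 (zCDP [6]).** $\mathcal M$ is $\rho$-zCDP if the Rényi divergences satisfy $D_\alpha(\mathcal M(x)\|\mathcal M(x'))\le\alpha\rho$ for all $\alpha>1$ and all $x\sim x'$.

We use the following facts from [6].

- zCDP parameters add under adaptive composition and are preserved by postprocessing.
- An $\epsilon$-DP mechanism is $\epsilon^2/2$-zCDP.
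- Adding $\mathcal N(0,\sigma^2I)$ noise to a query of $\ell_2$ sensitivity $s$ is $s^2/(2\sigma^2)$-zCDP.
- On datasets at distance $L$, the outputs of a $\rho$-zCDP mechanism have KL divergence at most $\rho L^2$.

Given $n$ options with scores $s_i(x)$ of sensitivity 1, the **exponential mechanism** [2] picks $i$ with probability proportional to $e^{-\epsilon s_i(x)/2}$. It is $\epsilon$-DP. The chosen score exceeds the minimum by $r$ or more with probability at most $ne^{-\epsilon r/2}$.

### 2.2 Gaussian Analyses

**Definition 2.2 (Gaussian analysis).** A 0-round analysis, with any budget, is a fixed output $\theta$. For $T\ge1$, a $T$-round analysis $A$ with budget $\rho$ consists of:

- a number $\rho_A\in[0,\rho]$;
- a query $F_A$, with values in some $\mathbb R^d$ and $\ell_2$ sensitivity at most $\sqrt{2\rho_A}$;
- for every $y\in\mathbb R^d$, a $(T-1)$-round analysis $A[y]$ with budget $\rho-\rho_A$.

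To run $A$ on $x$, draw $y=F_A(x)+\mathcal N(0,I)$ and then run $A[y]$ on $x$. We call $A$ *linear* if all its queries are linear in $x$, up to public constants.

A linear Gaussian mechanism $Bx+\mathcal N(0,\Sigma)$ followed by any postprocessing is a one-round analysis with $F_A(x)=\Sigma^{-1/2}Bx$. Randomized postprocessing is covered by adding zero coordinates to $F_A$. A common mechanism followed by a residual mechanism [3] is a two-round analysis.

The next lemma is the composition theorem for Gaussian differential privacy, applied once per round.

**Lemma 2.3 (Dong, Roth and Su [7]).** Let $A$ be a Gaussian analysis with budget at most $\rho$, and let $x\sim x'$. For every event $E$ and real $z$,
$$P(A(x)\in E)\ge\Phi(-z)\quad\Longrightarrow\quad P(A(x')\in E)\ge\Phi(-z-\mu).$$

**Lemma 2.4 (Reverse hypercontractivity; Borell [8], see also [9]).** Let $X,Y$ be jointly Gaussian in $\mathbb R^d$, each standard, with $E[XY^\top]=cI$ and $0\le c<1$. For all sets $B$ and $G$,
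$$P(X\in B,\ Y\in G)\ \ge\ \big(P(X\in B)\,P(Y\in G)\big)^{1/(1-c)}.$$

We also use the tail bounds
$$\tfrac14e^{-z^2}\le\Phi(-z)\le e^{-z^2/2}\qquad(z\ge0).\tag{1}$$
The lower bound follows from Cauchy–Schwarz, since the density ratio of $\mathcal N(-z,1)$ to $\mathcal N(0,1)$ has second moment $e^{z^2}$.

## 3 Problem Definition and Solution Overview

The analyst has a loss $\ell$ and $T$-round Gaussian analyses $A_1,\dots,A_k$, each with budget $\rho$. She wants to do about as well as if she had known which one to run.

### 3.1 Waste and Regret

Define
$$Q_A(x,z)=\min\{\tau:\ P(\ell(A(x),x)\le\tau)\ge\Phi(-z)\}.$$
This quantile is finite and nonincreasing in $z$, and $Q_A(x,0)$ is the median loss. As in [4], our benchmark is the best median.

**Definition 3.1 (Selector).** A selector with *waste* $\eta$ is any $(1+\eta)\rho$-zCDP mechanism $\mathcal M$. It has *regret* $R$ with failure probability $\beta$ if, for every dataset $x$,
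$$P\Big(\ell(\mathcal M(x),x)\le\min_iQ_{A_i}(x,0)+R\Big)\ge1-\beta.$$
We write $\mathrm{Reg}_T(k,\rho,\eta)$ for the best achievable regret at $\beta=1/10$, in the worst case over data domains, losses and analyses.

The medians cannot serve directly as scores in the exponential mechanism.

**Example 3.2.** Let $A$ measure the population with Gaussian noise. It outputs $\theta_0$ if the noisy count is at least an integer threshold $n_0$, and $\theta_1$ otherwise. Suppose these outputs have losses $0$ and $B$ on every dataset. The median loss is $0$ at population $n_0$ and $B$ at population $n_0-1$, and $B$ can be arbitrarily large.

### 3.2 The Main Result

**Theorem 3.3.** Let $T\ge1$, $K=1+\eta$ and $K\rho\le1/16$.

(a) For fixed $T$ and fixed $\eta>0$, as $k\to\infty$ and uniformly in $\rho$,
$$\mathrm{Reg}_T(k,\rho,\eta)=\Theta\!\left(\frac{(\ln k)^{2^T}}{\sqrt\rho}\right).$$

(b) Let $C=10^5$. If $2\le K\le(\ln k)/C$, then
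$$\sqrt{\frac K\rho}\left(\frac{\ln k}{CK}\right)^{2^T}\ \le\ \mathrm{Reg}_T(k,\rho,\eta)\ \le\ \sqrt{\frac K\rho}\left(\frac{C\ln k}{K}\right)^{2^T}.$$

By part (a), wasting one percent of the budget gives the same order of regret as multiplying the budget by one hundred.

### 3.3 Where the Square Comes From

Here is the informal picture for fixed $\eta$. A private choice among $e^b$ options cannot distinguish $x$ from datasets about $b/\sqrt\rho$ records away. We can therefore only expect the chosen analysis to be good at that distance from $x$. Its queries move by about $b$ standard deviations over this distance, so on $x$ itself it may succeed with probability only $e^{-\Theta(b^2)}$.

Resampling the noise turns this small probability into a list of $e^{O(b^2)}$ continuations, one of which is good. This is the original problem with one round fewer and with $b^2$ in place of $b$. The lower bound shows that no other method avoids the squaring.

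## 4 Related Work

The exponential mechanism [2] selects among options with low-sensitivity scores. Leeman and Manurangsi [10] nearly match it using only Gaussian queries. Chaudhuri and Vinterbo [11] select among learning algorithms under a stability assumption, which Example 3.2 violates.

Selection among arbitrary private algorithms goes back to Gupta et al. [12]. Liu and Talwar [4] achieve essentially $2\epsilon$ from $\epsilon$-DP candidates. They also show that the factor 2 is necessary under their utility requirement, which does not allow our additive regret. Papernot and Steinke [5] treat Rényi privacy. Later work addresses confidence [13], privacy profiles [14] and sequential testing [15].

These methods treat the candidates as black boxes, and they allow any privately computed score. We assume a low-sensitivity loss and use the structure of the noise. The closest step is in [4, Section 4], where a small budget identifies a candidate whose success probability is not too small. Our first step adapts that idea, with a score in the style of inverse sensitivity mechanisms [16, 17]. Liu and Talwar then amplify by rerunning the candidate on the data, which costs the factor 2. We amplify without returning to the data.

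Zero-waste methods include noise refinement for Gaussian [18], Laplace [19] and other additive mechanisms [20], as well as the common mechanism [3]. The noise decompositions we use come from [18, 19]. Online factorization [21, 22] concerns a different problem: answering all queries in a stream at a cost near the offline optimum.

Several of our tools come from outside privacy. Reverse hypercontractivity plays a similar amplifying role in converses in information theory [23]. Our main lower bound uses the counting argument that rules out local smoothing on graphs of large girth (compare [24]). Its analyses resemble distributed color reduction [25] run backwards. Our bound on the waste is an argument of Chapman–Robbins type [26]. To our knowledge, neither vanishing waste for arbitrary postprocessing nor the dependence on the number of rounds was previously known.

## 5 Algorithms

We describe how to choose from a list of analyses (Section 5.1) and how to turn the chosen analysis into a new list (Section 5.2). The selector alternates these two steps (Section 5.3). Section 5.4 treats Laplace noise.

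### 5.1 Choosing from a List

Although a quantile can jump between neighboring datasets, Lemma 2.3 says that the whole curve $z\mapsto Q_A(x,z)$ moves only a little sideways. Algorithm 1 scores each analysis by how far its curve must be moved to reach the lower envelope of all the curves.

> **Algorithm 1: Choose$(\mathcal L,z,\epsilon,r)$**
>
> 1. Let $Q_*(x,\cdot)=\min_{A\in\mathcal L}Q_A(x,\cdot)$.
> 2. For each $A\in\mathcal L$, let $s_A(x)$ be the least integer $u\ge0$ such that
> $$Q_A\big(x,\,z+\mu(r+u)\big)\le Q_*\big(x,\,z+\mu(r-u)\big)+2u.\tag{2}$$
> 3. Return $A\in\mathcal L$ with probability proportional to $e^{-\epsilon s_A(x)/2}$.

**Lemma 5.1.** Let $\mathcal L$ be a list of $n$ Gaussian analyses with budget at most $\rho$, let $z$ be real, and let $r>0$. Algorithm 1 is $\epsilon$-DP. Except with probability $ne^{-\epsilon r/2}$, its output $A$ satisfies
$$Q_A(x,z+2\mu r)\le Q_*(x,z)+2r.$$

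If the best analysis is extremely reliable, this step is all that is needed.

**Corollary 5.2.** Let $k\ge2$, $\eta\le1$ and $B=\ln(2k/\beta)$. There is a selector with waste $\eta$ that has the following guarantee, for any number of rounds. If some $A_i$ has loss at most $\tau$ on $x$ except with probability $e^{-38B^2/\eta}$, then the selector has loss at most $\tau+3B/\sqrt{\eta\rho}$ except with probability $\beta$.

### 5.2 Measuring Once and Resampling the Noise

In general the chosen analysis succeeds with only a small probability. In the terminology of [3], its first mechanism is answerable from a slightly less noisy one. Algorithm 2 runs the less noisy mechanism once and answers the original from it $n$ times.

> **Algorithm 2: Expand$(A,\kappa,n)$**, where $0<\kappa<1$
>
> 1. Draw $w=F_A(x)+\mathcal N(0,(1-\kappa)I)$.
> 2. For $j=1,\dots,n$, independently draw $y_j=w+\mathcal N(0,\kappa I)$.
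> 3. Return the list $A[y_1],\dots,A[y_n]$.

Only Line 1 reads the data, so the privacy cost is $\rho_A/(1-\kappa)$ for every $n$.

**Lemma 5.3.** Suppose $A$ has loss at most $\tau$ on $x$ with probability at least $p>0$. Let $0<\gamma<1$ and
$$n\ge\Big(\frac2{\gamma p}\Big)^{2/\kappa}\ln\frac1\gamma.$$
Except with probability $2\gamma$, the returned list contains an analysis that has loss at most $\tau$ on $x$ with probability at least $p/2$.

### 5.3 The Complete Selector

Given $\eta$ and $\beta$, set
$$\kappa=\frac{\eta}{2+\eta},\qquad\lambda=\kappa\eta,\qquad\epsilon_t=\sqrt{\frac{\eta\rho}{2^{t+1}}},\qquad b_0=\ln\frac{6k}\beta,\qquad b_{t+1}=\frac{1100\cdot2^t\,b_t^2}{\lambda}.$$

> **Algorithm 3: Select$(A_1,\dots,A_k)$**
>
> 1. Let $\mathcal L_0=(A_1,\dots,A_k)$.
> 2. For $t=0,\dots,T$:
>    - Let $A=\mathrm{Choose}(\mathcal L_t,\sqrt{2b_t},\epsilon_t,4b_t/\epsilon_t)$.
>    - If $t<T$, let $\mathcal L_{t+1}=\mathrm{Expand}(A,\kappa,\lfloor e^{b_{t+1}}\rfloor)$.
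> 3. Return the last $A$, which is a fixed output.

**Theorem 5.4.** Let $0<\beta<1$ and $0<\eta\le\ln(6k/\beta)$. Algorithm 3 is $(1+\eta)\rho$-zCDP. Suppose that on $x$ some $A_i$ has loss at most $\tau$ with probability at least $\beta/(6k)$. Then, with probability at least $1-\beta$, the output has loss at most
$$\tau+\frac{\lambda}{\sqrt{\eta\rho}}\left(\frac{2200\ln(6k/\beta)}{\lambda}\right)^{2^T},\qquad\lambda=\frac{\eta^2}{2+\eta}.$$

The algorithm does not need to know $\tau$, and it competes with a benchmark stronger than the best median. For $T=1$ and $\eta\le1$, the regret is $O\big(\eta^{-5/2}\rho^{-1/2}\ln^2(6k/\beta)\big)$.

The final output is one that the chosen analysis could have produced, although its distribution is tilted toward low loss. For $T=1$ the analyst may also publish $w$ at no further cost. Conditional on the choice of analysis, $w$ is an unbiased Gaussian answer to its queries.

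### 5.4 Laplace Noise

A *Laplace analysis* with budget $\epsilon$ outputs $g(F(x)+Y)$. Here $F$ has $\ell_1$ sensitivity at most $\epsilon$, the coordinates of $Y$ are independent standard Laplace variables, and $g$ is arbitrary.

**Theorem 5.5.** Let $0<\eta\le1$ and $0<\beta<p<1$. For any $k$ Laplace analyses with budget $\epsilon$, there is a $(1+\eta)\epsilon$-DP mechanism with the following guarantee. If on $x$ some analysis has loss at most $\tau$ with probability at least $p$, then with probability at least $p-\beta$ the mechanism has loss at most
$$\tau+O\!\left(\frac{\ln(5k/\beta)}{\eta^4\epsilon}\right).$$

For fixed $\eta$, this is the order of the exponential mechanism's error on $k$ fixed outputs. There is no square because Laplace tails decay only exponentially.

## 6 Lower Bounds

The bounds in this section apply to all selectors, including those that never run any of the analyses.

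### 6.1 The Number of Analyses and Rounds

**Theorem 6.1.** Let $T\ge1$, $K\ge1$, $K\rho\le1/16$ and $\ln k\ge10^5K$. There are $k$ linear $T$-round Gaussian analyses with budget $\rho$, and a workload of linear queries with coefficients in $\{-1,0,1\}$, with the following property. For every $K\rho$-zCDP mechanism $\mathcal M$, there is a dataset on which:

- some analysis answers the workload exactly, except with probability $\exp\big(-\ln^2k/(10^6K)\big)$;
- with probability greater than $1/10$, the maximum error of $\mathcal M$ exceeds
$$\sqrt{\frac K\rho}\left(\frac{\ln k}{10^5K}\right)^{2^T}.$$

In the construction, a dataset encodes a vertex of a graph of large girth, and the task is to locate that vertex. Each analysis starts from a guess of the vertex's color, in a coloring where vertices of equal color are far apart. Separation $h$ lets one Gaussian round learn on the order of $h^2$ bits. These bits name a color in a new coloring, whose separation is of order $h^2$.

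The failure probability in the first item does not depend on $T$. Letting $T$ grow shows that, for fixed $\eta$ and $\beta$, the exponent $\ln^2k$ in Corollary 5.2 cannot be reduced in order.

### 6.2 The Waste

**Theorem 6.2.** Let $0<\rho\le\eta\le1/200$. There are two linear one-round Gaussian analyses with budget $\rho$, and a loss, such that every selector with waste $\eta$ and failure probability at most $\eta^2$ has regret at least $1/(10\sqrt{\eta\rho})$.

A selector with no waste also has waste $\eta=\rho$. At failure probability $\rho^2$, its regret on this instance is therefore at least $1/(10\rho)$. By Theorem 5.4, any fixed positive waste reduces this to $O(\ln^2(1/\rho)/\sqrt\rho)$.

## 7 Conclusions

An analyst can choose among Gaussian analyses while wasting an arbitrarily small fraction of her budget, even if the analyses share no information and use unstable postprocessing. The optimal additive regret is of order $\log^2k/\sqrt\rho$ for one round, and the logarithmic factor is squared by each further round.

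Two questions remain. For one round, our bounds place the exponent of $1/\eta$ between $1/2$ and $5/2$. In addition, Algorithm 3 uses exact quantiles and, already for one round, lists of length $k^{O(\log k)}$. We do not know which classes of postprocessing admit an efficient selector.

## A Proofs from Section 3

**Proof of Theorem 3.3.** The lower bounds follow from Theorem 6.1. Maximum error on its workload has sensitivity 1, and on the dataset it provides, the best median loss is 0.

For the upper bounds, apply Theorem 5.4 with $\beta=1/10$ and $\tau=\min_iQ_{A_i}(x,0)$. This gives (a) directly. In case (b) we have $K/6\le\lambda\le\eta\le K$ and $\ln(60k)\le2\ln k$. Hence $\lambda/\sqrt{\eta\rho}\le\sqrt{K/\rho}$ and $2200\ln(60k)/\lambda\le C(\ln k)/K$. ∎

## B Proofs from Section 5

**Proof of Lemma 5.1.** Let $x\sim x'$, let $z'$ be real, and put $E=\{\theta:\ell(\theta,x)\le Q_A(x,z')\}$. By Lemma 2.3, $A(x')\in E$ with probability at least $\Phi(-z'-\mu)$. On $E$ we have $\ell(\theta,x')\le Q_A(x,z')+1$. Therefore
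$$Q_A(x',z'+\mu)\le Q_A(x,z')+1.\tag{3}$$
The same inequality holds for $Q_*$, and with $x$ and $x'$ exchanged.

The left side of (2) is nonincreasing in $u$ and the right side tends to infinity, so every score is finite. Write $m=z+\mu r$. If $u$ satisfies (2) at $x$, two uses of (3) give
$$\begin{aligned}Q_A(x',m+\mu(u+1))&\le Q_A(x,m+\mu u)+1\\&\le Q_*(x,m-\mu u)+2u+1\\&\le Q_*(x',m-\mu(u+1))+2(u+1).\end{aligned}$$
Thus $u+1$ satisfies (2) at $x'$. The scores have sensitivity 1, which proves privacy.

An analysis minimizing $Q_A(x,m)$ has score 0. Except with probability $ne^{-\epsilon r/2}$, the chosen $A$ therefore has a score $s\le r$. By monotonicity,
$$Q_A(x,z+2\mu r)\le Q_A(x,m+\mu s)\le Q_*(x,m-\mu s)+2s\le Q_*(x,z)+2r.\qquad∎$$

**Proof of Corollary 5.2.** Call Choose with $\epsilon=\sqrt{2\eta\rho}$, $r=2B/\epsilon$ and $z=-\sqrt{2B}-2\mu r$, and run the chosen analysis. The total cost is $(1+\eta)\rho$.

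We have $\mu r=2B/\sqrt\eta$, so $z^2\le4B+32B^2/\eta$. Since $B\ge\ln4$, inequality (1) gives $\Phi(z)\ge e^{-38B^2/\eta}$. The hypothesis then implies $Q_*(x,z)\le\tau$.

By Lemma 5.1, $Q_A(x,-\sqrt{2B})\le\tau+2r$ except with probability $ke^{-B}=\beta/2$. In that case the run exceeds $\tau+2r$ with probability at most $e^{-B}\le\beta/2$. Finally, $2r\le3B/\sqrt{\eta\rho}$. ∎

**Proof of Lemma 5.3.** Let $G$ be the set of vectors $v$ such that $A[F_A(x)+v]$ has loss at most $\tau$ on $x$ with probability at least $p/2$. Put
$$X=\frac{w-F_A(x)}{\sqrt{1-\kappa}},\qquad Y=y_1-F_A(x).$$
These are standard Gaussian vectors with correlation $c=\sqrt{1-\kappa}$, and $1/(1-c)\le2/\kappa$. The success probability of $A$ is at most $P(Y\in G)+p/2$, so $P(Y\in G)\ge p/2$.

Let $t=(\gamma p/2)^{2/\kappa}$, and let $B$ be the set of values of $X$ for which $P(Y\in G\mid X)<t$. Then $P(X\in B,Y\in G)<t$. If $P(X\in B)\ge\gamma$, Lemma 2.4 would bound this same probability below by $t$. Hence $P(X\in B)<\gamma$.

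Given any $X\notin B$, the $n$ draws are independent. They all miss $G$ with probability at most $e^{-tn}\le\gamma$. ∎

**Proof of Theorem 5.4.**

**Step 1: Privacy.** We show by backward induction that, if all members of $\mathcal L_t$ have budget $\bar\rho\le\rho$, then stages $t,\dots,T$ together cost at most
$$\frac{\bar\rho}{1-\kappa}+\sum_{s=t}^T\frac{\epsilon_s^2}2.$$
The call to Choose costs $\epsilon_t^2/2$, which settles the case $t=T$. For $t<T$, fix the chosen $A$. Expand costs $\rho_A/(1-\kappa)$ and returns analyses with budget $\bar\rho-\rho_A$. Composition and the induction hypothesis give the claim, since the resulting total does not depend on $A$.

Now $1/(1-\kappa)=1+\eta/2$ and $\sum_s\epsilon_s^2/2\le\eta\rho/2$. The total cost is at most $(1+\eta)\rho$.

**Step 2: The parameters.** Let $a_t=2^tb_t^2/\eta$, so that $b_{t+1}=1100a_t/\kappa$. Since $b_0\ge\max\{1,\eta\}$, induction gives $a_t\ge b_t\ge1$ and $b_{t+1}\ge1100b_t$.

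The numbers $u_t=2200\cdot2^tb_t/\lambda$ satisfy $u_{t+1}=u_t^2$. Hence
$$b_t=\frac{\lambda\,H^{2^t}}{2200\cdot2^t},\qquad H=\frac{2200\,b_0}\lambda.$$

**Step 3: The invariant.** Put $r_t=4b_t/\epsilon_t$, $\gamma_t=e^{-b_t}$, $\tau_0=\tau$ and $\tau_{t+1}=\tau_t+2r_t$. Call $\mathcal L_t$ *good* if one of its members has loss at most $\tau_t$ on $x$ with probability at least $\gamma_t$. The list $\mathcal L_0$ is good by hypothesis, and $|\mathcal L_t|\le e^{b_t}$ for every $t$.

Condition on a good $\mathcal L_t$. By (1), $Q_*(x,\sqrt{2b_t})\le\tau_t$. Lemma 5.1 fails with probability at most $e^{b_t}e^{-2b_t}=\gamma_t$. Otherwise, the chosen $A$ has loss at most $\tau_{t+1}$ with probability at least
$$p_t=\Phi\big(-\sqrt{2b_t}-2\mu r_t\big)\ge\tfrac14e^{-4b_t-8\mu^2r_t^2}=\tfrac14e^{-4b_t-512a_t}.$$
It follows that $\ln\big(2/(\gamma_tp_t)\big)\le\ln8+5b_t+512a_t\le520a_t$. Consequently $p_t/2\ge\gamma_{t+1}$, and
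$$\Big(\frac2{\gamma_tp_t}\Big)^{2/\kappa}\ln\frac1{\gamma_t}\le b_t\,e^{1040a_t/\kappa}\le\lfloor e^{b_{t+1}}\rfloor.$$
If $t<T$, Lemma 5.3 shows that $\mathcal L_{t+1}$ is good, except with a further probability $2\gamma_t$. If $t=T$, then $A$ is a fixed output, and $p_T>0$ forces its loss to be at most $\tau_{T+1}$.

**Step 4: Totals.** The failure probability is at most $3\sum_t\gamma_t\le6e^{-b_0}\le\beta$. Since $r_{t+1}\ge1100r_t$,
$$\tau_{T+1}-\tau=2\sum_{t=0}^Tr_t\le3r_T=\frac{12\,b_T\,2^{(T+1)/2}}{\sqrt{\eta\rho}}\le\frac{\lambda H^{2^T}}{\sqrt{\eta\rho}}.\qquad∎$$

**Proof of Theorem 5.5.** Set $\gamma=\beta/5$, $\epsilon_0=\eta\epsilon/4$ and $r=\lfloor(2/\epsilon_0)\ln(k/\gamma)\rfloor$.

**Step 1: Choosing.** For an integer $u\ge0$, let $q_i(x,u)$ be the smallest $p$-quantile of the loss of analysis $i$ over all datasets within distance $u$ of $x$. Let $q_*=\min_iq_i$. For neighbors we have $q_i(x',u+1)\le q_i(x,u)$.

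Give analysis $i$ the least score $u\in\{0,\dots,r\}$ with $q_i(x,r+u)\le q_*(x,r-u)$, or the score $r+1$ if there is none. If $u<r$ satisfies this inequality at $x$, then
$$q_i(x',r+u+1)\le q_i(x,r+u)\le q_*(x,r-u)\le q_*(x',r-u-1).$$
The scores therefore have sensitivity 1, and their minimum is 0.

Run the exponential mechanism with parameter $\epsilon_0$. Except with probability $\gamma$, the chosen $i$ has score at most $r$, so $q_i(x,2r)\le q_*(x,0)\le\tau$. Write $(F,g)$ for this analysis. It has loss at most $\tau$ with probability at least $p$ on some dataset $\tilde x$ within distance $2r$ of $x$. Put
$$h=F(\tilde x)-F(x),\qquad G=\{v:\ \ell(g(F(x)+v),x)\le\tau+2r\}.$$
Then $\|h\|_1\le2r\epsilon$ and $P(h+Y\in G)\ge p$ for standard Laplace noise $Y$.

**Step 2: Splitting the noise.** Let $a=1+\eta/2$ and $\nu=1-a^{-2}\ge\eta/2$. First consider one coordinate. Let $X$ be Laplace with scale $1/a$. Independently, let $V$ be standard Laplace with probability $\nu$ and 0 otherwise. Multiplying characteristic functions shows that $X+V$ has the standard Laplace density $f$.

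Let $\Pi(\cdot\mid X)$ be the conditional law of $X+V$. It dominates the measure $\nu e^{-|X|}f(y)\,dy$. For a scalar shift $h$, define
$$\Pi_h(dy\mid X)=e^{-|h|}\,\Pi(dy\mid X)+\big(f(y-h)-e^{-|h|}f(y)\big)\,dy.$$
The last bracket lies between 0 and $2|h|e^{|h|}f(y)$. Thus $\Pi_h$ is a probability kernel whose average over $X$ is the law of $h+Y$. Moreover, $\Pi_h\le\Lambda\,\Pi$ for
$$\Lambda=e^{|h|}\big(1+2|h|e^{|X|}/\nu\big).$$
Since $Ee^{|X|}=a/(a-1)\le3/\eta$, we have $E\Lambda\le e^{13|h|/\eta^2}$.

Taking products over independent coordinates gives
$$E\,\Pi_h(G\mid X)\ge p,\qquad\Pi_h(G\mid X)\le\Lambda\,\Pi(G\mid X),\qquad E\Lambda\le e^{26r\epsilon/\eta^2}.$$
The first inequality implies $\Pi_h(G\mid X)\ge\gamma$ with probability at least $p-\gamma$. Markov's inequality gives $\Lambda\le E\Lambda/\gamma$ except with probability $\gamma$. So with probability at least $p-2\gamma$,
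$$\Pi(G\mid X)\ge t:=\gamma^2e^{-26r\epsilon/\eta^2}.$$

**Step 3: Measuring and choosing an output.** Release $w=F(x)+X$, which is $a\epsilon$-DP. Form $n=\lceil t^{-1}\ln(1/\gamma)\rceil$ outputs $g(w+V_j)$ with independent copies $V_j$ of $V$. Choose one by the exponential mechanism with score $\ell$ and parameter $\epsilon_0$. The total privacy parameter is $2\epsilon_0+a\epsilon=(1+\eta)\epsilon$.

When $\Pi(G\mid X)\ge t$, the list misses $G$ with probability at most $\gamma$. The final choice exceeds the best loss in the list by $(2/\epsilon_0)\ln(n/\gamma)$ with probability at most $\gamma$. Hence, with probability at least $p-5\gamma$, the loss is at most $\tau+2r+(2/\epsilon_0)\ln(n/\gamma)$. Since $r\epsilon\le8\ln(k/\gamma)/\eta$, this is the stated bound. ∎

## C Proofs from Section 6

Both lower bounds hide the irrelevant features of a dataset by averaging over them. We write TV for total variation distance and $\mathbf 1_e$ for a single record of type $e$.

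**Lemma C.1.** Let $Z$ be a subgroup of $\mathbb Z^N$ containing the all-ones vector. Let $\mathcal P\subset\mathbb Z^N$ be finite, and let $\delta>0$. There is a finitely supported random vector $\xi\in Z$ such that:

- $p+\xi$ is a dataset for every $p\in\mathcal P$;
- $\mathrm{TV}(p+\xi,p'+\xi)\le\delta$ whenever $p,p'\in\mathcal P$ and $p-p'\in Z$.

**Proof.** Combine a basis of $Z$ with independent coefficients uniform on $\{1,\dots,M\}$. Translation by a fixed element of $Z$ changes this law by $O(1/M)$ in TV. Only finitely many translations matter, so a large $M$ gives the second property. Adding a large fixed multiple of the all-ones vector gives the first. ∎

**Proof of Theorem 6.1.**

**Step 1: Parameters.** Set
$$L=\Big\lfloor\frac1{4\sqrt{K\rho}}\Big\rfloor,\qquad J=\Big\lceil\frac{64}{L^2\rho}\Big\rceil,\qquad m=\Big\lfloor\frac{\ln k}{5J}\Big\rfloor,\qquad h_t=J\,2^t\,m^{2^t}.$$
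Since $K\rho\le1/16$, we have $L\ge1/(8\sqrt{K\rho})$ and $1024K\le J\le4097K$. The hypothesis on $k$ gives $m\ge4$ and $m\ge\ln k/(10J)\ge\ln k/(10^5K)$. Also, $81^{h_0}\le e^{5Jm}\le k$.

**Step 2: The graph.** Erdős and Sachs [27] proved that for every $g\ge3$ there is an 8-regular graph of girth at least $g$ on at most $4\sum_{i=1}^{g-2}7^i\le8^g$ vertices. Take $g=2h_T$ and pass to a connected component, with vertex set $V$. Then $|V|\le81^{h_T}$.

A ball of radius $2h_t$ has at most $81^{h_t}$ vertices. For each $t<T$, greedy coloring therefore gives a coloring $c_t$ with at most $81^{h_t}$ colors in which distinct vertices of the same color are more than $2h_t$ apart. Set $c_T(v)=v$.

**Step 3: Datasets and workload.** Orient the edges along an Euler tour and fix a vertex $o$. The record types are the edges. For a vector-valued function $\varphi$ on $V$, define the query
$$q_\varphi(x)=L\varphi(o)+\sum_{e=(v\to w)}x[e]\,\big(\varphi(w)-\varphi(v)\big).$$
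It is linear up to a public constant.

Let $Z$ be the group of integer circulations. By the choice of orientation, it contains the all-ones vector. Let $p_v$ be the signed indicator of a path from $o$ to $v$. Say that a dataset $x\in Lp_v+Z$ is *located at* $v$. For such a dataset, $q_\varphi(x)=L\varphi(v)$ for every $\varphi$.

The workload is $q_D$, where $D(v)=(\mathrm{dist}(u,v))_{u\in V}$. Its coefficients lie in $\{-1,0,1\}$, and $\|D(v)-D(w)\|_\infty=\mathrm{dist}(v,w)$.

**Step 4: The analyses.** There is one analysis for each color $a_0$ of $c_0$, with repetitions if needed to make $k$. In round $t=1,\dots,T$, it uses
$$\varphi_t(w)=\sum_{u:\ c_{t-1}(u)=a_{t-1}}\big(h_{t-1}-\mathrm{dist}(u,w)\big)_+\ \mathbf e_{c_t(u)},$$
where $\mathbf e_a$ is the unit vector indexed by color $a$. It measures $q_{\varphi_t}(x)$ with independent Gaussian noise of variance $\sigma_t^2=2^{t-1}/\rho$. It then lets $a_t$ be the index of the largest coordinate. Its final output is $LD(a_T)$.

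By the separation in $c_{t-1}$, at most one term of the sum is nonzero on the endpoints of any given edge. That term changes by at most 1 across the edge. So $q_{\varphi_t}$ has $\ell_2$ sensitivity at most 1, round $t$ costs at most $\rho2^{-t}$, and the total is at most $\rho$.

Suppose $x$ is located at $v$ and $a_{t-1}=c_{t-1}(v)$. Then $q_{\varphi_t}(x)=Lh_{t-1}\mathbf e_{c_t(v)}$. Since $L^2\rho J\ge64$,
$$\frac{L^2h_{t-1}^2}{4\sigma_t^2}=\frac{L^2\rho\,J^2\,4^{t-1}m^{2^t}}{2^{t+1}}\ge8h_t.$$
By (1) and a union bound over the other coordinates, $a_t\ne c_t(v)$ with probability at most $81^{h_t}e^{-8h_t}\le e^{-3h_t}$.

The analysis with $a_0=c_0(v)$ therefore outputs exactly $q_D(x)$, except with probability $\sum_{t\ge1}e^{-3h_t}\le e^{-h_1}$. We have $h_1=2Jm^2\ge\ln^2k/(50J)\ge\ln^2k/(10^6K)$. This proves the first item for every located dataset.

**Step 5: No mechanism succeeds at every vertex.** Let $R=Lh_T/4$. Suppose that a $K\rho$-zCDP mechanism $\mathcal M$ has maximum error at most $R$, with probability at least $9/10$, on every located dataset.

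Apply Lemma C.1 with $\delta=1/20$ to all the vectors $Lp_v$ and $Lp_v+L\mathbf 1_e$. Let $P_v$ be the law of $\mathcal M(Lp_v+\xi)$. Consider an edge $e=(v\to w)$. Adding $L$ records of type $e$ changes the output law by at most $K\rho L^2\le1/16$ in KL divergence. Also, $p_v+\mathbf 1_e-p_w\in Z$. Pinsker's inequality then gives
$$\mathrm{TV}(P_v,P_w)\le\sqrt{1/32}+1/20<1/4.$$

For an output $\theta$, let $U(\theta)=\{v:\|\theta-LD(v)\|_\infty\le R\}$. Any two members of $U(\theta)$ are within distance $2R/L=h_T/2$, so $U(\theta)$ lies in a ball of that radius. Because the girth exceeds $h_T+1$, the set $U(\theta)$ induces a forest.

Let $f_v$ be the density of $P_v$ with respect to a common measure, and put $g_v(\theta)=f_v(\theta)\mathbf 1[v\in U(\theta)]$. Root each tree of the forest and charge each of its edges to the child endpoint. This shows that, for every $\theta$,
$$\sum_{\text{edges }vw}\min\{g_v(\theta),g_w(\theta)\}\le\sum_{v\in V}g_v(\theta).$$
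The right side integrates to at most $|V|$. Each of the $4|V|$ terms on the left integrates to at least $1-\frac14-\frac2{10}>\frac12$. This is a contradiction.

Finally,
$$R\ge\frac{1024K\,m^{2^T}}{32\sqrt{K\rho}}\ge\sqrt{\frac K\rho}\left(\frac{\ln k}{10^5K}\right)^{2^T}.\qquad∎$$

**Proof of Theorem 6.2.**

**Step 1: The instance.** Let $\sigma^2=1/(2\rho)$, so that $\sigma\ge10$. Let $S$ be the largest integer below $1/\sqrt{80\eta\rho}$. Since $\sqrt{\eta\rho}\le1/200$, we have $S\ge1/(10\sqrt{\eta\rho})$. The ratio $v=\sigma^2/S^2$ exceeds $40\eta$. Choose $d$ so large that $(\sigma\sqrt d+S)^2\le(1+\eta)\sigma^2d$.

The record types are $(j,+)$ and $(j,-)$ for $j=1,\dots,d$. Put
$$u_j(x)=x[j,+]+x[j,-],\qquad s(x)=\sum_j\big(x[j,+]-x[j,-]\big).$$
An output is a pair $(\hat u,c)\in\mathbb R^d\times\{\pm1\}$, with loss
$$\max\big\{0,\ \|\hat u-u(x)\|_2-\sigma\sqrt d,\ -c\,s(x)\big\}.$$
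This loss has sensitivity 1. Both analyses output $\hat u=u(x)+\mathcal N(0,\sigma^2I)$, one with $c=1$ and the other with $c=-1$. The median of a $\chi^2_d$ variable is below $d$, so the best median loss is always 0.

Suppose a selector has regret less than $S$ with failure probability $\beta\le\eta^2$. On every dataset, except with probability $\beta$, it satisfies
$$\|\hat u-u\|_2^2\le(1+\eta)\sigma^2d,\qquad\text{and}\qquad c=\mathrm{sign}(s)\ \text{ if }|s|=S.\tag{4}$$

**Step 2: A random pair of neighbors.** Apply Lemma C.1 with $Z$ equal to the kernel of $s$. We obtain random datasets $X_i$ with $s(X_i)=i$, for $|i|\le S$. Adding a record $(j,\zeta)$ to $X_i$ gives a law within $\delta$ of that of $X_{i+\zeta}$, whenever both indices are in range. All statistics below are bounded, so the resulting errors vanish as $\delta\to0$. We denote them by $o(1)$.

Choose $j\in\{1,\dots,d\}$, $i\in\{-S,\dots,S-1\}$ and $\zeta\in\{\pm1\}$ independently and uniformly. Let $x=X_i$ if $\zeta=1$, and $x=X_{i+1}$ if $\zeta=-1$. Let $x'=x+\mathbf 1_{(j,\zeta)}$. The pairs $(j,x)$ and $(j,x')$ have the same law up to TV distance $\delta$.

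Let $\psi$ clip a real number to $[-W,W]$, where $W=\sigma/\sqrt\eta\ge2$. Write $D=\hat u_j-u_j(x)$, and define
$$\phi=\psi(D)+\frac{\sigma^2}S\,\zeta c.$$
Let $E$ and $E'$ denote expectations when the selector is run on $x$ and on $x'$, respectively.

**Step 3: The mean of $\phi$ moves.** Since $u_j(x')=u_j(x)+1$, the first term of $\phi$ contributes $E[\psi(D+1)-\psi(D)]+o(1)$ to $E'\phi-E\phi$. By monotonicity of $\psi$, Markov's inequality and (4),
$$E[\psi(D+1)-\psi(D)]\ge P(|D|\le W/2)\ge1-\beta-4\eta(1+\eta)\ge1-5\eta.$$

Let $a_i$ be the mean of $c$ on $X_i$. The contribution of the second term telescopes to
$$\frac{\sigma^2}S\cdot\frac{a_S-a_{-S}}{2S}+o(1),$$
and (4) gives $a_S-a_{-S}\ge2(1-2\beta)$. For small enough $\delta$, therefore,
$$E'\phi-E\phi\ge1-6\eta+0.95\,v.$$

**Step 4: The second moment of $\phi$.** On every dataset, averaging over $j$ in (4) gives
$$E\,\psi(D)^2\le(1+\eta)\sigma^2+\beta W^2\le(1+2\eta)\sigma^2.$$
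Let $g_i$ be the mean of $c\,\psi(D)$ on $X_i$, so that $|g_i|\le2\sigma$. The cross term also telescopes:
$$E[\zeta c\,\psi(D)]=\frac{g_{-S}-g_S}{4S}\le\frac\sigma S.$$
Hence $E\phi^2\le\sigma^2(1+2\eta+v+2v/\sigma)\le\sigma^2(1+2\eta+1.2\,v)$.

**Step 5: The contradiction.** Definition 2.1 with $\alpha=2$ bounds the $\chi^2$ divergence between outputs on neighbors by $e^{2(1+\eta)\rho}-1\le(1+5\eta)/\sigma^2$. By Cauchy–Schwarz, $(E'\phi-E\phi)^2$ is at most this quantity times $E\phi^2$. Thus
$$1-12\eta+1.9\,v\ \le\ (1-6\eta+0.95\,v)^2\ \le\ (1+5\eta)(1+2\eta+1.2\,v)\ \le\ 1+8\eta+1.4\,v.$$
This gives $v\le40\eta$, contrary to Step 1. ∎
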